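\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bio}{\boldsymbol{\iota}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\D}{\mathsf{D}}
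\newcommand{\I}{\mathsf{I}}
\newcommand{\qmin}{q_{\min}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\midv}{mid}

\begin{document}

\title{A Lorentz Norm Determines the Optimal Rate of Non-Convex Federated Learning with Unequal Participation and Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) trains a model on data held by many devices. Over wireless links, these devices participate at very different rates, and a scheduler needs to know how much this slows training. We determine this cost up to a constant factor, with no logarithmic gap, for smooth non-convex losses. Suppose that $N$ devices with non-identical data participate with probabilities $q_1\le\dots\le q_N$, and that each participant computes $K$ stochastic gradients of variance $\nu^2$. For smoothness $L$, initial gap $\Delta$ and a large number of rounds $T$, the smallest achievable worst-case expected squared gradient norm is of order
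\[
\frac{\nu}{N}\Big(\sum_{n=1}^N n^{1/3}q_n^{-2/3}\Big)^{3/4}\sqrt{\frac{L\Delta}{NKT}} .
\]
The number of rounds this requires can be smaller, by a factor of order $N/\log^{3/2}N$, than that given by bounds based on the mean of $1/q_n$. We also obtain the optimal rate when the noise has only a $p$-th moment, $1<p\le2$, with a different level at each device. The upper bound uses a bank of filters at the aggregator. It allows time-varying probabilities and any correlation between devices, and data heterogeneity enters only through an exponentially small term. The lower bound holds for all randomized algorithms. From the rate we derive selection probabilities that minimize the communication time up to a constant factor.
\end{abstract}

\section{Introduction}
In federated learning (FL), devices train a common model by exchanging updates with an aggregator while their data stays local \cite{mcmahan}. Only some of them communicate in a given round. In a wireless network it is attractive to call on devices with poor channels less often, but the aggregator then knows less about their data. A scheduling policy has to weigh these two effects, and it usually does so through a convergence bound.

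Perazzone, Wang, Ji and Chan \cite{source} follow this approach. They let device $n$ participate in round $t$ with probability $q_n^t\ge\qmin$ and weight its \emph{FedAvg} update by $1/q_n^t$. Their main theorem states that, for a learning rate $\gamma\le\qmin/(8LK)$ and a constant $c>0$,
\begin{equation}\label{eq:source}
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\x_t)}^2\le\frac{2(f(\x_0)-\E f(\x_T))}{c\gamma KT}+\frac{5\gamma^2KL^2(\nu^2+6K\epsilon^2)}{c}+\frac{2L\gamma\nu^2Q}{cN},
\qquad Q=\frac1{NT}\sum_{t,n}\frac1{q_n^t},
\end{equation}
where $\epsilon$ bounds the divergence between local and global gradients. After $\gamma$ is tuned, the leading term is $\nu\sqrt{Q}\sqrt{L\Delta/(NKT)}$. Their scheduler therefore uses $Q$ as the price of partial participation.

We show that this price is too high, and we find the correct one. A single device contributes $f_n/N$ to the objective, and the gradient of this term changes slowly. Reports from a small set of rarely seen devices can therefore be averaged over a long time. Moreover, errors made on different time scales can be kept almost orthogonal. Together, these effects replace $\nu\sqrt Q$ by a rank-weighted sum, known as a Lorentz (quasi-)norm, and no algorithm can do better.

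Our contributions are the following.
\begin{enumerate}
\item We prove a convergence bound for arbitrary time-varying participation probabilities whose leading term is governed by this Lorentz norm (Theorem~\ref{thm:upper}). It needs only a $p$-th moment of the noise, and it needs bounded heterogeneity only at the initial model.
\item We prove a lower bound for every vector of participation frequencies and noise levels (Theorem~\ref{thm:lower}). For constant or periodic probabilities, it matches the leading term up to a factor that depends only on $p$ (Corollary~\ref{cor:minimax}).
\item We show that \eqref{eq:source} does not hold as stated, because client sampling in \emph{FedAvg} does amplify heterogeneity (Proposition~\ref{prop:counter}). Our algorithm has the heterogeneity-free leading term that \eqref{eq:source} aims for.
\item We give selection probabilities in closed form that minimize the leading term of the communication time (Corollary~\ref{cor:schedule}).
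\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} describes the model and the algorithm. Section~\ref{sec:analysis} contains the convergence results, which Section~\ref{sec:schedule} applies to scheduling. The two main proofs are in the Appendix.

\section{Related Works}\label{sec:related}
Most non-convex analyses sample $m$ devices uniformly in each round. Bounds for \emph{FedAvg} then contain a sampling term that depends on heterogeneity \cite{yang,abc}. Control variates remove this term and give the leading rate $\nu\sqrt{L\Delta/(mKT)}$ \cite{scaffold,cheng}. We recover this rate, although the lower-order terms in \cite{scaffold,cheng} exploit uniform sampling and are smaller than ours.

Unequal and time-varying participation is studied in \cite{source,mifa,wangji,fedstale,fedsum,xiang}. The results closest to ours are \eqref{eq:source} and the FedSUM bound of You and Pu \cite{fedsum}. The latter holds for every participation sequence and needs no global heterogeneity bound. Its leading term is $\nu\sqrt{(1+\tau_{\rm avg})L\Delta/(NKT)}$, where $\tau_{\rm avg}$ is the time average of the largest delay among the devices. For constant probabilities and long horizons, $1+\tau_{\rm avg}$ is at least of order $1/\qmin\ge Q$. In the participation model of \cite{source}, our leading term is never larger in order than either of these, and it can be smaller by a power of $N$.

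For noise with a finite $p$-th moment, the optimal centralized rate for the gradient norm is $T^{-(p-1)/(3p-2)}$ \cite{zhang,liuzhou}. Federated and decentralized methods for such noise appear in \cite{fat,wangluo,zhaoliu}, with linear speedup in \cite{wangluo} and partial participation in \cite{zhaoliu}. We are not aware of published matching bounds for a given vector of unequal probabilities, for any $p$.

Several of our tools are known. The unbiased estimator \eqref{eq:saga} is that of SAGA and FedVARP \cite{saga,fedvarp}. Treating summands of an objective on different time scales is the idea behind gradient sliding \cite{lan}. Medians of averages go back to \cite{ny}, and \cite{medoid} uses them to obtain finite second moments from symmetric heavy-tailed noise. Our filter estimate is a Littlewood--Paley argument, and the averaging windows form a frequency envelope in the sense of \cite{tao}. The lower bound builds on hidden chains and Bernoulli oracles \cite{carmon,arjevani}. It uses random sign vectors, a blockwise radial map and threshold gates as in \cite{peng}. What we add is a filter bank that combines the errors of different device groups in squares, and a chain that forces an algorithm to learn from many groups at once.

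\section{Problem Formulation}\label{sec:problem}
We seek a stationary point of
\[
f(\x)=\frac1N\sum_{n=1}^Nf_n(\x),\qquad \x\in\mathbb R^d,\qquad f(\x_0)-\inf f\le\Delta .
\]
Training lasts $T$ rounds. Device $n$ participates in round $t$ with a known probability $q_n^t$. As in \cite{source}, different rounds are independent, participation is independent of the gradient noise, and devices may be arbitrarily correlated within a round. Probabilities that are computed from channel states are covered by conditioning on those states.

A participant may call its stochastic gradient oracle $\g_n$ up to $K$ times, with fresh randomness in each call. In our algorithm it makes all $K$ calls at the current model and uploads their average, which we call a \emph{report}.

Fix an integer $P\ge1$ and assume that $T=6PS$ for an integer $S$. A \emph{slot} consists of $P$ consecutive rounds. A \emph{frame} consists of three consecutive slots, of types $j=1,2,3$. We number the frames $s=-S,\dots,S-1$. Let $q_{n,j}^s$ be the average of $q_n^t$ over slot $j$ of frame $s$, and put
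\[
\lambda_{n,j}^s=Pq_{n,j}^s,\qquad \qmin=\min_{n,j,s}q_{n,j}^s .
\]
We assume $\qmin>0$. The setting of \cite{source} is $P=1$. Larger values of $P$ allow individual probabilities $q_n^t$ to vanish.

Let $\h_{n,j}^s$ be the last report of device $n$ in a slot of type $j$ before frame $s$, or $\mathbf 0$ if there is none. The aggregator forms the estimate
\begin{equation}\label{eq:saga}
\hat\g_{n,j}^s=\h_{n,j}^s+\frac1{\lambda_{n,j}^s}\sum_{\g}\big(\g-\h_{n,j}^s\big),
\end{equation}
where the sum is over the reports of device $n$ in slot $j$ of frame $s$.

Let $\ell=\lfloor\log_2N\rfloor$. Given windows $\tau_0,\dots,\tau_\ell>0$, define moving averages of a sequence $(\y^s)_{s\ge0}$ by
\[
(\A_k\y)^s=\frac{\tau_k(\A_k\y)^{s-1}+\y^s}{1+\tau_k},\qquad(\A_k\y)^{-1}=\mathbf 0 .
\]
For three vectors, $\med$ denotes the midpoint of a closest pair. The method is given in Algorithm~\ref{alg:main}.

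\begin{algorithm}[h]
\caption{FL with a filter bank at the aggregator}\label{alg:main}
\KwIn{$\x_0$, $\gamma$, $\{\tau_k\}$, $\{q_n^t\}$, an ordering of the devices}
\KwOut{$\x_0,\dots,\x_{S-1}$}
Collect reports at $\x_0$ during frames $-S,\dots,-1$\;
Let $\bar\g_{n,j}$ be the mean of device $n$'s reports in slots of type $j$, or $\mathbf 0$ if there are none\;
$\bc_k\leftarrow\med_j\frac1N\sum_{n\ge2^k}\bar\g_{n,j}$ for $k=0,\dots,\ell$\;
\For{$s\leftarrow0,\dots,S-1$}{
Collect reports at $\x_s$ during frame $s$, form \eqref{eq:saga}, and set $\be_{\ell+1}^s\leftarrow\mathbf 0$\;
\For{$k\leftarrow\ell,\dots,0$}{
$\hat\bH_{k,j}^s\leftarrow\frac1N\sum_{n\ge2^k}\hat\g_{n,j}^s$ for $j=1,2,3$\;
$\bmm_k^s\leftarrow\med_j\big(\A_k(\hat\bH_{k,j}-\bc_k)\big)^s$\;
$\be_k^s\leftarrow\be_{k+1}^s-(\A_k^2\be_{k+1})^s+(\A_k\bmm_k)^s$\;
}
$\x_{s+1}\leftarrow\x_s-\gamma(\bc_0+\be_0^s)$\;
}
\end{algorithm}

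The devices will be ordered from hardest to easiest to observe, and the windows will decrease with $k$. The inner loop starts with the easiest devices and a short window. Each later stage adds a group of harder devices and replaces the slowly varying part of the estimate by a longer average. Devices keep no state and exchange one vector in each direction per participation. The aggregator stores $\mathcal O(N)$ vectors.

\section{Convergence Analysis}\label{sec:analysis}
We use the following assumptions, with $L>0$ and $p\in(1,2]$.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_n$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Unbiasedness]
$\E\,\g_n(\y)=\nabla f_n(\y)$ for all $\y$ and $n$.
\end{assumption}
\begin{assumption}[Finite $p$-th moment]
$\E\norm{\g_n(\y)-\nabla f_n(\y)}^p\le\nu_n^p$ for all $\y$ and $n$, where $\nu_n>0$.
\end{assumption}
\begin{assumption}[Initial gradient divergence]\label{as:div}
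$\frac1N\sum_n\norm{\nabla f_n(\x_0)-\nabla f(\x_0)}^2\le\epsilon^2$.
\end{assumption}

The assumptions of \cite{source} are the case $p=2$ and $\nu_n=\nu$, with Assumption~\ref{as:div} strengthened to
\begin{equation}\label{eq:strong}
\norm{\nabla f_n(\y)-\nabla f(\y)}\le\epsilon\quad\text{for all }\y\text{ and }n .
\end{equation}

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Put
\[
\kappa=\frac{p-1}{p},\qquad r=\frac2{1+\kappa}=\frac{2p}{2p-1}.
\]
Given a positive vector $\sigma\in\mathbb R^N$, label the devices so that $\sigma_1\ge\dots\ge\sigma_N$, and define
\begin{equation}\label{eq:rate}
\Lambda(\sigma)=\frac1N\Big(\sum_{n=1}^Nn^{r-1}\sigma_n^r\Big)^{1/r},\qquad
\delta(\sigma)^2=\Lambda(\sigma)^{\frac{2p}{3p-2}}\Big(\frac{L\Delta}{NKT}\Big)^{\frac{2p-2}{3p-2}} .
\end{equation}
Thus $N\Lambda$ is the Lorentz $\ell_{1,r}$ quasi-norm. Both of our bounds use the weights
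\begin{equation}\label{eq:alpha}
b_k=\frac{2^k\sigma_{2^k}}N,\qquad\alpha_k=\Big(\frac{b_k}{\norm b_r}\Big)^{r/2},\qquad k=0,\dots,\ell .
\end{equation}
With $\Theta=S\delta(\sigma)^2/(L\Delta)$, $\mu=\min\{1,P\qmin\}$ and a small universal constant $c_0>0$, we set
\begin{equation}\label{eq:tuning}
\theta_k=\Theta\max_{0\le l\le\ell}2^{-|k-l|/2}\alpha_l+\frac{2^{-(\ell-k)/2}}{\mu},\qquad
\tau_k=\frac{N\theta_k}{2^k},\qquad
\gamma=\frac{c_0}{L(\Theta+1/\mu)} .
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:smooth}--\ref{as:div} hold, and let $\sigma$ satisfy
\begin{equation}\label{eq:sigma}
\sigma_n^2\ge\frac{\nu_n^2}{6S}\sum_{s=-S}^{S-1}\sum_{j=1}^3(q_{n,j}^s)^{-2\kappa}\quad\text{for all }n .
\end{equation}
Put $\Sigma=(\frac1N\sum_n\sigma_n^p)^{1/p}$. Then Algorithm~\ref{alg:main}, with the devices ordered by decreasing $\sigma_n$ and the parameters \eqref{eq:tuning}, satisfies
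\begin{equation}\label{eq:upper}
\frac1S\sum_{s=0}^{S-1}\E\norm{\nabla f(\x_s)}^2\lesssim\frac{\delta(\sigma)^2}{\kappa^2}+\frac{\Sigma^2}{(NKT)^{2\kappa}}+\frac{L\Delta}T\Big(P+\frac1{\qmin}\Big)+\epsilon^2e^{-\qmin T/6}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}. The main step shows that the error introduced at stage $k\ge1$ is concentrated at frequencies near $1/\tau_k$, so that the errors of the stages add in squares.
\end{proof}

The first term of \eqref{eq:upper} dominates for large $T$, and it contains neither $\epsilon$ nor $\qmin$. The left side is a second moment, even when the noise has infinite variance.

The exponent $r$ has a simple origin. The devices of rank about $2^k$ contribute a lag proportional to $\theta_k$ and a noise proportional to $b_k\theta_k^{-\kappa}$. As both add in squares, the best windows minimize $\sum_kb_k^2\theta_k^{-2\kappa}$ for a given $\sum_k\theta_k^2$. This minimum is proportional to $\norm b_r^2$.

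\begin{corollary}\label{cor:two}
Let $p=2$, $\nu_n=\nu$ and $P=1$. Put $Q_n=\frac1T\sum_t1/q_n^t$, labeled so that $Q_1\ge\dots\ge Q_N$. Then
\[
\frac1S\sum_{s=0}^{S-1}\E\norm{\nabla f(\x_s)}^2\lesssim\Lambda\sqrt{\frac{L\Delta}{NKT}}+\frac{\nu^2Q}{NKT}+\frac{L\Delta}{\qmin T}+\epsilon^2e^{-\qmin T/6},
\]
where
\[
\Lambda=\frac\nu N\Big(\sum_nn^{1/3}Q_n^{2/3}\Big)^{3/4}\le\frac\nu N\sum_n\sqrt{Q_n}\le\nu\sqrt Q .
\]
\end{corollary}
\begin{proof}
Take $\sigma_n=\nu\sqrt{Q_n}$. Since $n\sigma_n\le\sum_i\sigma_i$, we have $\sum_nn^{r-1}\sigma_n^r\le(\sum_n\sigma_n)^r$. The last inequality is Jensen's.
\end{proof}

For $q_n^t=m/N$, the leading term is of order $\nu\sqrt{L\Delta/(mKT)}$, which is linear speedup. Both inequalities in the corollary can be loose by an unbounded factor. For $q_n^t=(n/N)^2$, about a third of the devices participate in an average round, and the three quantities are of order $\nu\log^{3/4}N$, $\nu\log N$ and $\nu\sqrt N$. The number of rounds needed for a small target error is proportional to the square of this coefficient.

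We next show that $\Lambda$ cannot be improved. An \emph{algorithm} may be randomized and may know the participation pattern in advance. It queries each participant at most $K$ times per round, at points that may depend on all earlier answers of all devices, and it returns any point $\hat\x$. This class includes methods with local steps.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_1>0$ with the following property. Fix $N,K,T,L,\Delta,p,\{\nu_n\}$ and $\epsilon>0$. Fix any participation process with frequencies $\bar q_n=\frac1T\sum_tq_n^t>0$, and put $\bar\sigma_n=\nu_n\bar q_n^{-\kappa}$. For every algorithm there is an instance, in a finite dimension depending only on these parameters, that satisfies Assumptions \ref{as:smooth}--\ref{as:div} and \eqref{eq:strong}, and on which
\[
\Pr\Big\{\norm{\nabla f(\hat\x)}^2\ge c_1\min\big\{\delta(\bar\sigma)^2,\ L\Delta,\ \epsilon^2/N^2\big\}\Big\}\ge\frac12 .
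\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}. All devices share a chain of hidden directions. Each link opens only after enough hidden keys have been found, and each key can be learned only from one group of devices.
\end{proof}

Let $\mathcal E_T$ be the infimum over algorithms of the worst-case value of $\E\norm{\nabla f(\hat\x)}^2$, over all dimensions. The next result holds whether or not \eqref{eq:strong} is imposed.

\begin{corollary}\label{cor:minimax}
Fix all parameters other than $T$, including $\epsilon>0$, $P$ and $\bar q_n>0$. For every sufficiently large multiple $T$ of $6P$, and every schedule with frequencies $\bar q_n$ and slot averages $q_{n,j}^s\ge\bar q_n/2$,
\[
\delta(\bar\sigma)^2\lesssim\mathcal E_T\lesssim\kappa^{-2}\delta(\bar\sigma)^2 .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $\sigma=2\bar\sigma$ and return a uniformly random iterate. The quantity $\delta(\bar\sigma)^2$ decays like $T^{-2\kappa/(1+2\kappa)}$, and the other terms of \eqref{eq:upper} decay faster. For large $T$ it is also the smallest term of the minimum in Theorem~\ref{thm:lower}.
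\end{proof}

This covers all constant and all periodic schedules, with any correlation between devices. Finally, we explain why a change of algorithm is needed even to reach \eqref{eq:source}.

\begin{proposition}\label{prop:counter}
For every $c>0$, inequality \eqref{eq:source} fails for Algorithm~1 of \cite{source} on an instance that satisfies all assumptions of that paper.
\end{proposition}
\begin{proof}
Take $N=2$, $K=L=1$, $f_{1,2}(x)=x^2/2\pm\epsilon x$ and $x_0=0$. Use exact gradients and independent participation indicators $I_n^t$ of mean $1/2$. The update is $x_{t+1}=x_t-\gamma I_1^t(x_t+\epsilon)-\gamma I_2^t(x_t-\epsilon)$, so
\[
\E x_{t+1}^2=\big(1-2\gamma+\tfrac32\gamma^2\big)\E x_t^2+\tfrac12\gamma^2\epsilon^2 .
\]
Let $\gamma<\min\{1/16,c/120\}$. As $T\to\infty$, the left side of \eqref{eq:source} tends to $\gamma\epsilon^2/(4-3\gamma)>30\gamma^2\epsilon^2/c$. The first term on the right is nonpositive, and $\nu>0$ may be taken arbitrarily small.
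\end{proof}

The proof in \cite{source} bounds the coefficients in a sum of inner products from above, which is not valid when some of the inner products are negative.

\section{Communication-Efficient Scheduling Policy}\label{sec:schedule}
By Corollary~\ref{cor:minimax}, the optimal leading term depends only on the frequencies $\bar q_n$. A scheduler can therefore skip a device during a deep fade, provided that it makes up for this within the slot. The penalty $1/q_n^t$ in \eqref{eq:source} rules out such decisions.

It remains to choose the frequencies. Let $p=2$ and $\nu_n=\nu$, and consider constant probabilities $q_n$. Suppose that devices transmit one after another, and that an upload from device $n$ takes mean time $u_n$, where $u_1\ge\dots\ge u_N>0$. Reaching $\E\norm{\nabla f(\hat\x)}^2\le\eta$ for small $\eta$ takes on the order of $L\Delta\Lambda^2/(NK\eta^2)$ rounds. The expected communication time is thus proportional, up to constant factors, to $\Lambda^2\sum_nq_nu_n$.

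\begin{corollary}\label{cor:schedule}
For all positive probabilities,
\[
\Lambda^2\sum_nq_nu_n\ge\frac{\nu^2}{N^2}\Big(\sum_nn^{1/5}u_n^{2/5}\Big)^{5/2},
\]
with equality for $q_n\propto n^{1/5}u_n^{-3/5}$.
\end{corollary}
\begin{proof}
Let $\pi(n)$ be the rank of $q_n$ in increasing order. The rearrangement and H\"older inequalities give
\[
\sum_nn^{1/5}u_n^{2/5}\le\sum_n\big(\pi(n)^{1/3}q_n^{-2/3}\big)^{3/5}(q_nu_n)^{2/5}\le\Big(\frac{N\Lambda}\nu\Big)^{4/5}\Big(\sum_nq_nu_n\Big)^{2/5}.
\]
The stated probabilities increase with $n$ and make both steps equalities.
\end{proof}

\section{Conclusion}
We determined how unequal participation affects the optimal rate of non-convex FL, both for finite variance and for heavy-tailed noise. The rate is governed by a Lorentz norm of the numbers $\nu_n\bar q_n^{-(p-1)/p}$, and this leads to an explicit selection rule. The optimality concerns the leading term in high dimension. We do not claim that the other terms of \eqref{eq:upper} or the factor $\kappa^{-2}$ are optimal, and our two bounds can differ when participation frequencies drift strongly over the whole horizon. The algorithm needs bounds on the problem parameters, and we have neither optimized its constants nor tested it experimentally.

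\appendix

\noindent\textbf{Preliminary facts.}
Let $\midv$ denote the middle one of three numbers. For any vectors $\y,\y_1,\y_2,\y_3$,
\begin{equation}\label{eq:med}
\norm{\med_j\y_j-\y}\le2\midv_j\norm{\y_j-\y}.
\end{equation}
Indeed, if two of the $\y_j$ lie within distance $a$ of $\y$, then a closest pair contains one of them and has length at most $2a$. We also use $\midv_j(a_j+a_j')\le\max_ja_j+\midv_ja_j'$.

The von Bahr--Esseen inequality \cite{vbe} states that real martingale differences $X_i$ satisfy, for $1\le p\le2$,
\begin{equation}\label{eq:vbe}
\E\Big|\sum_iX_i\Big|^p\le2\sum_i\E|X_i|^p .
\end{equation}
If $M$ is a sum of independent Bernoulli variables and $\E M=\lambda>0$, then
\begin{equation}\label{eq:count}
\Pr\{M=0\}\le e^{-\lambda},\quad \operatorname{Var}M\le\lambda,\quad\E|M-\lambda|^p\le4\lambda,\quad\E[M^{1-p};M\ge1]\le2\lambda^{1-p}.
\end{equation}
The third bound follows from \eqref{eq:vbe}. The fourth follows from $1/M\le2/(M+1)$, Jensen's inequality and
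$\E\frac1{M+1}=\int_0^1\E z^M\,dz\le\int_0^1e^{-\lambda(1-z)}dz\le1/\lambda$.

Finally, the quantities in \eqref{eq:rate} and \eqref{eq:alpha} satisfy
\begin{equation}\label{eq:facts}
\frac\Lambda2\le\norm b_r\le2\Lambda,\qquad\sum_k\alpha_k^2=1,\qquad b_k=\norm b_r\alpha_k^{1+\kappa},\qquad\delta^{2+4\kappa}=\Lambda^2\Big(\frac{L\Delta}{NKT}\Big)^{2\kappa}.
\end{equation}
For the first claim, grouping the sum in \eqref{eq:rate} over $2^k\le n<2^{k+1}$ gives $\Lambda^r\le2\norm b_r^r$. Grouping it over $2^{k-1}<n\le2^k$ gives $\Lambda^r\ge2^{-r}\norm b_r^r$. The other claims restate the definitions.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The proof uses Lemmas \ref{lem:filter} and \ref{lem:median}, which follow it. For a sequence, write $\norm\y_S^2=\sum_{s=0}^{S-1}\norm{\y^s}^2$. For a random vector, write $\norm\y_{L^2}^2=\E\norm\y^2$. Put
\[
d_0=0,\qquad d_s=\norm{\x_s-\x_{s-1}}_{L^2},\qquad\mathcal D=\sum_{s=1}^{S-1}d_s^2,\qquad G^2=(\epsilon^2+2L\Delta)e^{-\qmin T/6}.
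\]
Since $\norm{\nabla f(\x_0)}^2\le2L\Delta$, Assumption~\ref{as:div} gives
\begin{equation}\label{eq:G}
\frac1N\sum_n\norm{\nabla f_n(\x_0)}\,e^{-\qmin T/12}\le G .
\end{equation}
By \eqref{eq:tuning}, consecutive $\theta_k$ differ by a factor of at most $\sqrt2$, and
\begin{equation}\label{eq:windows}
\sqrt2\le\frac{\tau_k}{\tau_{k+1}}\le2\sqrt2,\qquad\tau_\ell\ge\frac1\mu,\qquad\theta_k\ge\Theta\alpha_k,\qquad\norm\theta_2\le2\Big(\Theta+\frac1\mu\Big).
\end{equation}

\emph{Step 1: The error of the search direction.}
Let $\bH_k^s=\frac1N\sum_{n\ge2^k}\nabla f_n(\x_s)$, so that $\bH_0^s=\nabla f(\x_s)$ and $\bH_{\ell+1}=\mathbf 0$. Define
\[
\bio_k=\bH_k^0-\bc_k,\qquad\bet_k=\bmm_k-\A_k(\bH_k-\bc_k),\qquad\y_k^s=(\bH_k^s-\bH_{k+1}^s)-(\bH_k^0-\bH_{k+1}^0).
\]
Let $\R_k=\prod_{l<k}(\I-\A_l^2)$, with $\R_0=\I$, and let $\mathbf 1$ be the constant scalar sequence. Unrolling the inner loop gives $\be_0=\sum_k\R_k\A_k\bmm_k$. Since $\R_k\A_k^2=\R_k-\R_{k+1}$, summation by parts yields
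\[
\bc_0+\be_0-\bH_0=-\sum_k\R_{k+1}\y_k+\sum_k\R_k\A_k\bet_k+\sum_k(\R_k\A_k^2\mathbf 1)\,\bio_k-\bio_0 .
\]
We have $\y_k^0=\mathbf 0$ and $\norm{\y_k^s-\y_k^{s-1}}\le(2^kL/N)\norm{\x_s-\x_{s-1}}$. Lemma~\ref{lem:filter} and Minkowski's inequality therefore give
\begin{equation}\label{eq:error}
\E\norm{\bc_0+\be_0-\bH_0}_S^2\lesssim L^2\norm\theta_2^2\,\mathcal D+\sum_k\E\norm{\bet_k}_S^2+S\max_k\E\norm{\bio_k}^2 .
\end{equation}

\emph{Step 2: The initial estimates.}
Let $M_{n,j}$ be the number of reports in $\bar\g_{n,j}$. Its mean is at least $\qmin T/6$. By \eqref{eq:count} and \eqref{eq:G}, the devices with $M_{n,j}=0$ cause an error of $L^2$ norm at most $G$ in the $j$-th average defining $\bc_k$.

The remaining error is a weighted sum of oracle errors. In the notation of Lemma~\ref{lem:median}, it has
\[
W_j\le N^{-p}\sum_{n:\,M_{n,j}\ge1}\nu_n^p(KM_{n,j})^{1-p}.
\]
Jensen's inequality and \eqref{eq:sigma} give $\nu_n(\E M_{n,j})^{-\kappa}\lesssim\sigma_nT^{-\kappa}$. Hence $\E W_j\lesssim\Sigma^p(NKT)^{1-p}$ by \eqref{eq:count}. Lemma~\ref{lem:median} and \eqref{eq:med} now imply
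\begin{equation}\label{eq:init}
\E\norm{\bio_k}^2\lesssim G^2+\Sigma^2(NKT)^{-2\kappa}.
\end{equation}

\emph{Step 3: Stale reports.}
By \eqref{eq:med}, $\norm{\bet_k^s}\le2\midv_j\Vert(\A_k(\hat\bH_{k,j}-\bH_k))^s\Vert$. Fix $j$ and omit it from the notation. Let $M_n^s$ count the reports of device $n$ in slot $j$ of frame $s$. Write $\h_n^s=\bar\h_n^s+\bxi_n^s$, where $\bar\h_n^s$ is the exact gradient at the point of that report. Both parts are zero if there is no report. With $\z_n^s=\nabla f_n(\x_s)-\bar\h_n^s$,
\begin{equation}\label{eq:split}
\hat\g_n^s-\nabla f_n(\x_s)=\Big(\frac{M_n^s}{\lambda_n^s}-1\Big)\z_n^s+\bigg[\Big(1-\frac{M_n^s}{\lambda_n^s}\Big)\bxi_n^s+\frac1{\lambda_n^s}\sum_\g\big(\g-\nabla f_n(\x_s)\big)\bigg].
\end{equation}
We treat the first term here and the bracket in Step 4.

The count $M_n^s$ is independent of the earlier frames, which determine $\z_n^s$. Also,
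\[
\z_n^{s+1}=\nabla f_n(\x_{s+1})-\nabla f_n(\x_s)+1_{\{M_n^s=0\}}\z_n^s .
\]
Thus $Z_s=\frac1N\sum_n\norm{\z_n^s}_{L^2}$ satisfies $Z_0\le G$ and $Z_{s+1}\le Ld_{s+1}+e^{-\mu/2}Z_s$. Young's convolution inequality gives $\sum_{s<S}Z_s^2\lesssim SG^2+L^2\mu^{-2}\mathcal D$.

Sum the first term of \eqref{eq:split} over $n\ge2^k$ and divide by $N$. The result is a martingale difference sequence in $s$. By Minkowski's inequality and \eqref{eq:count}, its $L^2$ norm is at most $Z_s/\sqrt\mu$, whatever the correlation between devices. The impulse response $\phi_i=\tau_k^i/(1+\tau_k)^{i+1}$ of $\A_k$ satisfies
\begin{equation}\label{eq:impulse}
\sum_{i\ge0}\phi_i^2\le\tau_k^{-1},\qquad\sum_{i\ge0}\phi_i^p\le\tau_k^{1-p}.
\end{equation}
After filtering, the expected squared $\norm\cdot_S$ norm is therefore at most $(\mu\tau_k)^{-1}\sum_sZ_s^2$. By \eqref{eq:windows}, $\sum_k(\mu\tau_k)^{-1}\lesssim1$. The total contribution of these terms to $\sum_k\E\norm{\bet_k}_S^2$ is thus
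\begin{equation}\label{eq:stale}
\lesssim SG^2+L^2\mu^{-2}\mathcal D .
\end{equation}

\emph{Step 4: Gradient noise.}
Fix $k$ and $s$. After filtering, the bracket in \eqref{eq:split} is a linear combination of the errors of device $n$'s reports. A report sent in round $t$ has coefficient $a_t'+a_t''$. Here $a_t'=\phi_{s-s'}/\lambda_n^{s'}$ if it is sent in a frame $s'\in[0,s]$, and $a_t'=0$ otherwise, while
\[
a_t''=\sum_{s'=0}^s\phi_{s-s'}\Big(1-\frac{M_n^{s'}}{\lambda_n^{s'}}\Big)1_{\{\h_n^{s'}\text{ was sent in round }t\}} .
\]
These coefficients depend only on participation in slots of type $j$. The sum defining $a_t''$ is a sum of martingale differences, and for each $s'$ the indicator is nonzero for at most one $t$. Hence \eqref{eq:vbe} and \eqref{eq:count} give
\[
\E\sum_t|a_t'+a_t''|^p\lesssim\sum_{s'=0}^s\phi_{s-s'}^p(\lambda_n^{s'})^{1-p}.
\]
Let $X_{k,j}^s$ be the norm of the filtered bracket after summing over $n\ge2^k$ and dividing by $N$. Each report averages $K$ oracle calls, so Lemma~\ref{lem:median} gives $\E(\midv_jX_{k,j}^s)^2\lesssim(V_k^s)^{2/p}$, where
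\[
V_k^s=N^{-p}K^{1-p}\sum_j\sum_{n\ge2^k}\nu_n^p\sum_{s'=0}^s\phi_{s-s'}^p(\lambda_{n,j}^{s'})^{1-p}.
\]
Apply the Minkowski and Young inequalities in $\ell_{2/p}$ with respect to $s$. Using \eqref{eq:sigma}, \eqref{eq:impulse} and then \eqref{eq:windows}, we obtain
\begin{align*}
\Big(\frac1S\sum_s(V_k^s)^{2/p}\Big)^{1/2}
&\lesssim\frac{(KP\tau_k)^{-\kappa}}N\Big(\sum_{n\ge2^k}\sigma_n^p\Big)^{1/p}
\le\sum_{l\ge k}b_l\,(2^lKP\tau_k)^{-\kappa}\\
&\le\sum_{l\ge k}2^{-\kappa(l-k)/2}\,b_l\,(NKP\theta_l)^{-\kappa}.
\end{align*}
Now use Young's inequality with respect to $k$, followed by $\theta_l\ge\Theta\alpha_l$ and \eqref{eq:facts}:
\begin{equation}\label{eq:noise}
\frac1S\sum_{k,s}\E(\midv_jX_{k,j}^s)^2\lesssim\frac1{\kappa^2}\sum_l\frac{b_l^2}{(NKP\Theta\alpha_l)^{2\kappa}}=\frac{\norm b_r^2}{\kappa^2(NKP\Theta)^{2\kappa}}\lesssim\frac{\delta^2}{\kappa^2}.
\end{equation}

\emph{Step 5: Descent.}
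Applied frame by frame, the estimates above show by induction that every $\x_s$ is square integrable. Substituting \eqref{eq:init}, \eqref{eq:stale} and \eqref{eq:noise} into \eqref{eq:error} gives, for a universal $C_1$,
\[
\E\norm{\bc_0+\be_0-\bH_0}_S^2\le C_1L^2(\Theta+1/\mu)^2\mathcal D+C_1S\mathcal N,\qquad
\mathcal N=\frac{\delta^2}{\kappa^2}+\frac{\Sigma^2}{(NKT)^{2\kappa}}+G^2 .
\]
Take $c_0=\min\{1/2,(2C_1)^{-1/2}\}$. Then $\gamma\le1/(2L)$, and smoothness gives
\[
f(\x_{s+1})\le f(\x_s)-\frac\gamma2\norm{\nabla f(\x_s)}^2-\frac1{4\gamma}\norm{\x_{s+1}-\x_s}^2+\frac\gamma2\norm{\bc_0+\be_0^s-\nabla f(\x_s)}^2 .
\]
Sum over $s$ and take expectations. The coefficient of $\mathcal D$ is at most $(2C_1c_0^2-1)/(4\gamma)\le0$, so
\[
\frac1S\sum_{s=0}^{S-1}\E\norm{\nabla f(\x_s)}^2\le\frac{2\Delta}{\gamma S}+C_1\mathcal N\lesssim\delta^2+\frac{L\Delta}{\mu S}+\mathcal N .
\]
Finally, $1/(\mu S)\le6(P+1/\qmin)/T$ and $e^{-\qmin T/6}\le6/(\qmin T)$. This proves \eqref{eq:upper}.\hfill$\square$

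\begin{lemma}\label{lem:filter}
Suppose that $\sqrt2\le\tau_k/\tau_{k+1}\le2\sqrt2$ for all $k<\ell$. Let $(\D\y)^s=\y^s-\y^{s-1}$, with $\y^{-1}=\mathbf 0$. For any sequences $\y_0,\dots,\y_\ell$,
\[
\Big\Vert\sum_k\R_k\A_k\y_k\Big\Vert_S^2\lesssim\sum_k\norm{\y_k}_S^2,\qquad
\Big\Vert\sum_k\R_{k+1}\y_k\Big\Vert_S^2\lesssim\sum_k\tau_k^2\norm{\D\y_k}_S^2,\qquad
\sum_k\norm{\R_k\A_k^2\mathbf 1}_S\lesssim\sqrt S .
\]
\end{lemma}
\begin{proof}
All the operators are causal convolutions. They commute, and we may extend their inputs by zero and use Plancherel's identity. At frequency $\omega$, the symbol of $\D$ is $\zeta=1-e^{-\mathrm i\omega}$, and that of $\A_k$ is $A_k=1/(1+\tau_k\zeta)$. Put $t_k=\tau_k|\zeta|$. Since $\operatorname{Re}\zeta\ge0$,
\[
|A_k|\le\min\{1,1/t_k\},\qquad|1-A_k^2|\le\min\{2,\ 2t_k,\ 1+t_k^{-2}\}.
\]
Hence the symbol $R_k$ of $\R_k$ satisfies $|R_k|\le\prod_{t_l>1/2}(1+t_l^{-2})\le e^8$. For $k\ge1$, separating the factor $1-A_{k-1}^2$ gives $|R_kA_k|\lesssim\min\{t_k,1/t_k\}$. Also $|R_0A_0|\le1$. The $t_k$ are geometrically spaced, so $\sum_k|R_kA_k|^2\lesssim1$ at every frequency. The Cauchy--Schwarz inequality proves the first claim.

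The second claim follows from the first, because $\R_{k+1}=\R_k\A_k\,\tau_k(\I+\A_k)\D$ and $\A_k$ is a contraction.

In the third claim, the term $k=0$ is at most $\sqrt S$. For $k\ge1$,
\[
\norm{\R_k\A_k^2\mathbf 1}_S\lesssim\min\big\{\norm{(\I-\A_{k-1})\mathbf 1}_S,\ \norm{\A_k\mathbf 1}_S\big\}\lesssim\min\big\{\sqrt{\tau_k},\ S^{3/2}/\tau_k\big\}.
\]
Sum the first bound over $\tau_k\le S$ and the second over $\tau_k>S$.
\end{proof}

\begin{lemma}\label{lem:median}
Number the oracle calls chronologically. Let $\bxi_i$ be the error of call $i$, and let $n(i)$ be its device. For $j=1,2,3$, put
\[
X_j=\Big\Vert\sum_ia_i\bxi_i\Big\Vert,\qquad W_j=\sum_i|a_i|^p\nu_{n(i)}^p ,
\]
where the sums run over the calls in slots of type $j$, and the real weights of these calls depend only on participation in such slots. If $c>0$ and $\E W_j\le c^p$ for all $j$, then $\E(\midv_jX_j)^2\le30c^2$.
\end{lemma}
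\begin{proof}
Let $\E_i$ denote expectation given the whole participation pattern and the calls before $i$. Put $\bze_i=a_i\bxi_i$ and $\bze_i'=\bze_i1_{\{\norm{\bze_i}\le c\}}$. Since $\E_i\bze_i=\mathbf 0$, we have $X_j\le Y_j+U_j$, where
\[
Y_j=\Big\Vert\sum_i(\bze_i'-\E_i\bze_i')\Big\Vert,\qquad U_j=c^{1-p}\sum_i\big(\norm{\bze_i}^p+|a_i|^p\nu_{n(i)}^p\big).
\]
Orthogonality of martingale differences gives $\E Y_j^2\le c^{2-p}\E W_j\le c^2$.

For $j\ne j'$, the sums $U_j$ and $U_{j'}$ involve different calls. Expanding their product and integrating the later call first gives $\E U_jU_{j'}\le4c^{2-2p}\E[W_jW_{j'}]$. This is at most $4c^2$, because $W_j$ and $W_{j'}$ are independent. The claim now follows from
\[
(\midv_jX_j)^2\le2\sum_jY_j^2+2\sum_{j<j'}U_jU_{j'} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Order the devices by decreasing $\bar\sigma_n$, and define $\Lambda,\delta,b_k,\alpha_k$ from $\bar\sigma$. For $k=0,\dots,\ell$, let
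\[
\mathcal G_k=\{n:2^{k-1}<n\le2^k\},\qquad w_k=|\mathcal G_k|/N,\qquad d_k=\lceil\alpha_k/w_k\rceil .
\]
Then $w_k\bar\sigma_n\ge b_k/2$ for $n\in\mathcal G_k$. The proof uses Lemma~\ref{lem:block}, which follows it.

\emph{Step 1: The construction.}
Fix a smooth nondecreasing function $\Gamma$ that is $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $1$ on $[-3,3]$ and $0$ outside $(-4,4)$. Put
\[
V(\omega)=\int_0^\omega(2\Gamma(t)-1)\,dt,\qquad\Phi(\omega)=\int_{-\infty}^\omega\big(\Gamma(t+1)-\Gamma(t)\big)dt,\qquad\rho(\z)=\frac{\z}{\sqrt{1+\norm\z^2}} .
\]
Then $V\ge-1$, $0\le\Phi\le1$ and $\norm\rho<1$. The first two derivatives of $\rho$ are bounded independently of the dimension.

Let $J$ and $D$ be positive integers to be chosen. The variables are a scalar $\omega$, blocks $\bw_j\in\mathbb R^D$ for $1\le j\le J$, and blocks $\y_{k,i}\in\mathbb R^D$ for $0\le k\le\ell$ and $1\le i\le\lceil J/d_k\rceil$. Each block has a hidden unit vector: a \emph{link} $\bv_j$ for $\bw_j$, and a \emph{key} $\bu_{k,i}$ for $\y_{k,i}$. Link $j$ uses one key from each level $k$, with index $i(k,j)=\lceil j/d_k\rceil$ and weight $\alpha_k^2$.

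Let $z_j=\ip{\bv_j,\rho(\bw_j)}$, with $z_0=1$ and $z_{J+1}=0$. For a universal constant $B$ chosen in Step 2, define
\begin{align*}
\Pi_j&=\Gamma\Big(\sum_k\alpha_k^2\,\Gamma\big(\ip{\bu_{k,i(k,j)},\rho(\y_{k,i(k,j)}/\alpha_k)}\big)\Big),\\
F&=\frac{\norm\bw^2+\norm\y^2}2+B\Big[V(\omega)-2\sum_{j=1}^J\Phi(\omega-j)\Gamma(z_j)\Big]
-\sum_{j=1}^J(1+z_j)\Big(\Gamma(2z_{j+1})+\chi(\omega-j)\Gamma(2z_{j-1})\Pi_j\Big),\\
\Psi_k&=d_k\sum_i\chi(\omega/d_k-i)\ip{\bu_{k,i},\rho(\y_{k,i}/d_k)} .
\end{align*}
Give device $n\in\mathcal G_k$ the function $h_n=F-(\alpha_k/w_k)\Psi_k$, and give any remaining device $h_n=F$. Their average is $h=F-\sum_k\alpha_k\Psi_k$. The term with $B$ ties $\omega$ to the progress along the chain, and $\omega$ selects the keys on which $\Psi_k$ acts.

There is a constant $C_0\ge1$, depending only on $B,\Gamma,\chi$, such that
\begin{equation}\label{eq:C0}
\norm{\nabla\Psi_k}\le C_0,\qquad\norm{\nabla^2h_n}\le C_0,\qquad h(\mathbf 0)-\inf h\le C_0J .
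\end{equation}
To see this, note that at most eight terms of $\Psi_k$ are active at any point. Thus $\norm{\nabla\Psi_k}\lesssim1$ and $\norm{\nabla^2\Psi_k}\lesssim1/d_k\le w_k/\alpha_k$. The inner sum in $\Pi_j$ has a bounded gradient, because $\sum_k\alpha_k^2=1$, and a bounded block-diagonal Hessian. In $F$, at most eight terms containing $\chi$ are active, and at most two factors $\Phi(\omega-j)$ have nonzero derivatives. The remaining second derivatives form a block-tridiagonal matrix with bounded blocks. For the last claim, use $h(\mathbf 0)\le0$ and $|\sum_k\alpha_k\Psi_k|\le\sqrt8\norm\y$, which gives $h\ge-4-B-(2B+4)J$.

\emph{Step 2: The gradient is large before the last link.}
We claim that
\begin{equation}\label{eq:large}
z_J<1/8\quad\Longrightarrow\quad\norm{\nabla h}\ge1/8 .
\end{equation}
Suppose instead that $z_J<1/8$ and $\norm{\nabla h}<1/8$. Let $j^*<J$ be the largest index in $\{0,\dots,J\}$ with $z_{j^*}\ge1/8$.

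Apart from its quadratic term, $F$ is nonincreasing in each $z_j$. Hence $\nabla_{\bw_j}h=\bw_j-a_j\rho'(\bw_j)\bv_j$, where $\rho'$ is the Jacobian and
\[
a_j\ge\Gamma(2z_{j+1})+\chi(\omega-j)\Gamma(2z_{j-1})\Pi_j .
\]
By Lemma~\ref{lem:block}, $a_j\ge1$ implies $z_j\ge1/4$. Downward induction from $j^*$ gives $\Gamma(z_j)=1$ for $1\le j<j^*$. By the choice of $j^*$, we have $\Gamma(z_j)=0$ for $j>j^*$.

The $\omega$-derivative of the square bracket in $F$ now telescopes. It lies between $2\Gamma(\omega-j^*)-1$ and $2\Gamma(\omega-j^*+1)-1$, so it has absolute value $1$ if $|\omega-j^*|\ge1$.

Next, $\norm{\nabla_\y h-\y}$ is bounded by a constant independent of $B$, and so the same is true of $\norm\y$. The other contributions to $\partial_\omega h$ are at most $\norm{\chi'}_\infty(16+\sqrt8\norm\y)$ in absolute value. They are therefore bounded by a constant $C_2$ independent of $B$. We fix $B=C_2+1$, which forces $|\omega-j^*|<1$.

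Put $j=j^*+1$. Then $\chi(\omega-j)=1$, and $\chi(\omega/d_k-i(k,j))=1$ for every $k$. For the key $\bu=\bu_{k,i(k,j)}$, write its block as $\alpha_k\z$. The gradient of $h$ in this block is
\[
\alpha_k\big(\z-\rho'(\alpha_k\z/d_k)\bu-a\rho'(\z)\bu\big)\quad\text{for some }a\ge0 .
\]
By Lemma~\ref{lem:block}, its norm is at least $\alpha_k/4$ if $\ip{\bu,\rho(\z)}<1/4$. Since $\norm{\nabla h}<1/8$, such keys have total weight less than $1/4$. It follows that $\Pi_j=1$. Thus $a_j\ge1$ and $z_j\ge1/4$, which contradicts the choice of $j^*$. This proves \eqref{eq:large}.

\emph{Step 3: Scaling and the oracles.}
Let $\x$ collect all the variables, take $\x_0=\mathbf 0$, and set
\[
\vartheta=\frac{\min\{\delta,\sqrt{L\Delta},\epsilon/N\}}{100C_0},\qquad
J=\Big\lfloor\frac{L\Delta}{C_0^2\vartheta^2}\Big\rfloor,\qquad
f_n(\x)=\frac{C_0\vartheta^2}L\,h_n\Big(\frac{L\x}{C_0\vartheta}\Big).
\]
Then $J\ge1$ and $J\ge5000L\Delta/\delta^2$. By \eqref{eq:C0}, each $f_n$ is $L$-smooth and $f(\mathbf 0)-\inf f\le\Delta$. Since $F$ is common to all devices, $\norm{\nabla f_n-\nabla f}\le2C_0N\vartheta\le\epsilon$ everywhere.

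Devices outside the groups return exact gradients. Device $n\in\mathcal G_k$ draws a fresh Bernoulli variable $\xi$ of mean $\pi_n$ and returns
\[
\vartheta\Big(\nabla F-\frac\xi{\pi_n}\frac{\alpha_k}{w_k}\nabla\Psi_k\Big),\qquad
\pi_n=\min\Big\{1,\Big(\frac{2C_0\vartheta\alpha_k}{w_k\nu_n}\Big)^{1/\kappa}\Big\},
\]
evaluated at the rescaled point. This oracle is unbiased, and it is exact if $\pi_n=1$. Otherwise its error has $p$-th moment at most $2\pi_n^{1-p}(C_0\vartheta\alpha_k/w_k)^p\le\nu_n^p$. All the assumptions therefore hold.

Draw $K$ such variables in advance for each participation, and let $M_k$ count those in group $k$ that equal $1$. By \eqref{eq:facts} and $8C_0\vartheta\le\delta$,
\begin{equation}\label{eq:success}
\E M_k=KT\sum_{n\in\mathcal G_k}\bar q_n\pi_n\le NKTw_k\Big(\frac{4C_0\vartheta\alpha_k}{b_k}\Big)^{1/\kappa}
\le NKT\frac{w_k}{\alpha_k}\Big(\frac\delta\Lambda\Big)^{1/\kappa}=\frac{w_k}{\alpha_k}\frac{L\Delta}{\delta^2}.
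\end{equation}

\emph{Step 4: What the algorithm can learn.}
Draw all hidden vectors independently and uniformly from $\{\pm D^{-1/2}\}^D$. We compare the real run with a simulated run that uses the same randomness and discloses hidden vectors as follows.
\begin{itemize}
\item When a query to group $k$ has $\xi=1$, the keys $\bu_{k,i}$ with $|\omega/d_k-i|<4$ are disclosed. There are at most eight of them.
\item A link is \emph{unlocked} once its disclosed keys have total weight greater than $1/8$. The vector $\bv_j$ is disclosed as soon as links $1,\dots,j$ are all unlocked.
\item After these disclosures, the query is answered by the oracle formula with every undisclosed vector replaced by $\mathbf 0$.
\end{itemize}
In the simulated run, neither the answers nor the decisions to disclose use undisclosed vectors. Given the history, these vectors therefore remain independent and uniform.

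Call a point \emph{blind} if $\ip{\bu,\z}\le\norm\z/32$ for every currently undisclosed vector $\bu$, where $\z$ is the corresponding block of the point. By Chebyshev's inequality, each such condition fails with probability at most $1024/D$. There are at most $(\ell+2)J$ hidden vectors and at most $NKT+1$ points, including the output. For $D=4096(\ell+2)J(NKT+1)$, all these points are blind with probability at least $3/4$.

At a blind query the simulated and real answers agree. Indeed, the following statements hold in a neighborhood of the point, both for the true vectors and after the replacement by $\mathbf 0$.
\begin{itemize}
\item An undisclosed key enters $F$ only through an inner factor $\Gamma$ that vanishes.
\item For an undisclosed link $j$, both $\Gamma(z_j)$ and $\Gamma(2z_j)$ vanish.
\item For such a link, the coefficient of $1+z_j$ also vanishes. We have $\Gamma(2z_{j+1})=0$. Moreover, either link $j-1$ is undisclosed, so that $\Gamma(2z_{j-1})=0$, or link $j$ is not unlocked, so that $\Pi_j=0$.
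\end{itemize}
The term $\nabla\Psi_k$ appears only when $\xi=1$, and then it involves only disclosed keys. By induction over the queries, the two runs coincide whenever all simulated points are blind.

\emph{Step 5: The last link stays hidden.}
If $\bv_J$ is disclosed, then the disclosed weights of the $J$ links sum to more than $J/8$. The levels with $\alpha_k<w_k/4$ have total weight at most $1/16$, so they contribute at most $J/16$ to this sum. Each key of level $k$ serves at most $d_k$ links. Hence
\[
\sum_{k:\,\alpha_k\ge w_k/4}8\alpha_k^2d_kM_k>\frac J{16}.
\]
For these levels, $d_k\le5\alpha_k/w_k$. By \eqref{eq:success}, the left side has mean at most $40L\Delta/\delta^2\le J/125$. Markov's inequality shows that $\bv_J$ is disclosed with probability less than $1/4$.

With probability at least $1/2$, therefore, the two runs coincide, $\bv_J$ is undisclosed and the output is blind. In that event $z_J\le1/32$ at the output, and \eqref{eq:large} gives $\norm{\nabla f(\hat\x)}\ge\vartheta/8$. By averaging, the same probability bound holds for some fixed choice of the hidden vectors. This proves the theorem with $c_1=(800C_0)^{-2}$.\hfill$\square$

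\begin{lemma}\label{lem:block}
Let $\norm\bu=1$, $0<\beta\le1$ and $a\ge0$. If $\ip{\bu,\rho(\z)}<1/4$, then the vector $\g=\z-\rho'(\beta\z)\bu-a\rho'(\z)\bu$ has norm at least $1/4$.
\end{lemma}
\begin{proof}
The Jacobian is
\[
\rho'(\z)=(1+\norm\z^2)^{-1/2}\Big(I-\frac{\z\z^\top}{1+\norm\z^2}\Big),
\]
and its smallest eigenvalue is $(1+\norm\z^2)^{-3/2}$. Suppose that $\norm\g<1/4$, and write $\z=t\bu+\z_\perp$ with $\z_\perp\perp\bu$.

If $t\le0$, then $\ip{\g,\z}\ge\norm\z^2$, so $\norm\z<1/4$. If $t>0$, the component of $\g$ orthogonal to $\bu$ is $\z_\perp$ times a factor of at least $1$, so $\norm{\z_\perp}<1/4$. The hypothesis then gives $16t^2<1+t^2+1/16$.

In both cases $t<0.27$ and $\norm\z^2<2/15$. Thus $\ip{\g,\bu}\le0.27-(17/15)^{-3/2}<-1/2$, which is a contradiction.
\end{proof}

\end{document}
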